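\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\step}{\mathrm{Step}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Optimal Size of ReLU Networks under Floating-Point Operations:\\ One Parameter per Label}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks evaluated in floating-point arithmetic are known to fit arbitrary data and to approximate continuous functions. We ask how many parameters they need. Park, Hwang, Lee and Park memorized $n$ pairs in dimension $d$ with about $20dn$ parameters. For a $b$-bit format, we reduce this number to $n+O(n/\log n+bd)+\poly(b)$, with no assumption on the data. Since $n$ parameters are necessary, the optimum in every fixed format is $\Theta(n+d)$, and it is $(1+o(1))n$ when $d=o(n)$. The term $n/\log n$ is also necessary in a bound that holds uniformly over formats. For unbounded exponents, we determine the optimum up to an inverse-Ackermann factor in $d$. Finally, we reduce the number of parameters for approximation at resolution $1/K$ from $(20d+2)K^d$ to $O(K^d/b)+\poly(b)$. For fixed $d$, the order $K^d/b$ is optimal at every resolution that the significand can resolve.
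\end{abstract}

\section{Introduction}

The number of parameters needed to fit $n$ input/output pairs is a basic measure of the expressive power of neural networks. Under exact arithmetic, $2n+d$ parameters suffice for inputs in $\R^d$: one projects the inputs onto a line and interpolates \cite{zhang}. For separated inputs and discrete labels, deep networks need far fewer \cite{vardi,yang}. Trade-offs between the number and the bit length of the parameters are known for memorization, up to logarithmic factors \cite{vardi}, and for approximation \cite{ou}. In these results the operations are exact, even if the parameters are quantized. Under rounding, the projection step already fails, since a single rounded inner product can merge distinct inputs.

Park, Hwang, Lee and Park \cite{park24} studied networks in which every operation is rounded. With a $p$-bit significand and $d\le2^p$, they memorize $n$ pairs by a four-layer $\relu$ network. It has $20dn+2n$ parameters if the exponent is unbounded, and $20dn+5n$ parameters if the exponent has $q$ bits and the inputs are not too large. They also approximate a continuous function on $[0,1]^d$ with $(20d+2)K^d$ parameters, where $1/K$ is the resolution required by its modulus of continuity.

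Later work established exact representation of floating-point functions for general activation functions \cite{hwang25} and arbitrary summation orders \cite{park26order}. It also treated interval semantics \cite{hwang25robust} and automatic differentiation \cite{park26ad}. For representing all functions $\F^d\to\F$ by $\relu$ networks, the minimum depth is three and the minimum width lies between $2d$ and $2d+4$ \cite{park26width}. Thus the restrictions of \cite{park24} on the dimension and the inputs are known to be unnecessary for representability. To our knowledge, however, these works do not lower the parameter counts of \cite{park24}, and the optimal counts have remained open.

\subsection{Summary of contribution}

We use the network model of \cite{park24} and count parameters in the same way, but we do not restrict the depth. Let $W_\F(n,d)$ be the least number of parameters of a $\relu$ architecture that memorizes any $n$ pairs in $\F^d\times\F$.

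We begin with bounds whose constants do not depend on the format. They hold for the system $\F_p$ with unbounded exponent and for the system $\F_{p,q}$ with a $q$-bit exponent.
\begin{itemize}
\item For $\step$ networks, the product $dn$ is unavoidable (Proposition~\ref{prop:step}). For $\relu$ networks it can be avoided: $\max\{n,d\}\le W_\F(n,d)\le O(n+d\beta(d))$, where $\beta$ is an inverse-Ackermann function (Theorem~\ref{thm:uniform}).
\end{itemize}
Our main results concern $\F_{p,q}$, whose elements occupy $b=p+q+1$ bits.
\begin{itemize}
\item Theorem~\ref{thm:main} determines the leading constant:
\[
n\le W_{\F_{p,q}}(n,d)\le n+O(n/\log n+bd)+\poly(b).
\]
For labels in a smaller set $\Y$, the leading term is $n\log|\Y|/\log|\F_{p,q}|$. Hence a network can, asymptotically, use every bit of every parameter on every set of inputs.
\item Theorem~\ref{thm:second} shows that the second term cannot be improved in general. There are formats with $b=\Theta(\log n)$ for which $W_{\F_{p,q}}(n,1)=n+\Theta(n/\log n)$.
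\item Theorem~\ref{thm:approx} attains the approximation error of \cite{park24} with $O(K^d/b)+\poly(b)$ parameters. Theorem~\ref{thm:approxlower} gives a lower bound of order $K^d/b$ for fixed $d$ and $K\le2^{p+2}$.
\end{itemize}

Several ingredients of the proofs come from other settings. Extracting bits from weights goes back to \cite{bartlett}, storing a function through its increments is used in \cite{yarotsky}, and compressing inputs by parities is used for threshold networks in \cite{rajput}. Our hash function is a layered variant of linear-size hashing and coding \cite{ikos,spielman}. We store labels by multilevel hashing \cite{muller} and by solving linear systems \cite{dietz,porat}. To recover the information in negative weights, which $\relu$ suppresses, we adapt codes for write-once memories \cite{rivest,shpilka}.

\subsection{Organization}

Section~\ref{sec:setup} fixes the model. Sections~\ref{sec:fp} and~\ref{sec:fpq} state the results under $\F_p$ and $\F_{p,q}$, and Sections~\ref{sec:pffp} and~\ref{sec:pffpq} prove them. Section~\ref{sec:disc} discusses limitations, and Section~\ref{sec:conc} concludes.

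\section{Problem setup and notations}\label{sec:setup}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$, $x_+=\relu(x)=\max\{x,0\}$, $x_-=\relu(-x)$, and $\step(x)=\ind{x\ge0}$. Logarithms have base two. The constants in $O(\cdot)$ are absolute unless stated otherwise; in particular, they do not depend on $d$, $p$, or $q$. Likewise, $\poly(\cdot)$ is a quantity bounded by a polynomial with absolute degree and coefficients. We use $\poly(u,v)\le\poly(u)+\poly(v)$ and, for $n\ge2$ and $b\ge1$,
\begin{equation}\label{eq:absorb}
\sqrt n\,\poly(b,\log n)\le\frac{n}{b\log n}+\poly(b).
\end{equation}
Indeed, if the left side exceeds $n/(b\log n)$, then $n\le\poly(b)$.

\subsection{Floating-point numbers}

For $p\ge1$, let $\F_p=\{k2^j:k,j\in\Z,\ |k|<2^{p+1}\}$. For bounded exponents we assume $q\ge5$ and $4\le p\le2^{q-2}+2$, as in \cite{park24}. This includes the IEEE 754 half, single, double and quadruple precision formats, and bfloat16. Put
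\[
e_{\min}=2-2^{q-1},\quad e_{\max}=2^{q-1}-1,\quad \eta=2^{e_{\min}-p},\quad\Omega=(2-2^{-p})2^{e_{\max}},
\]
\[
\F_{p,q}=\{k2^j\eta:k,j\in\Z,\ |k|<2^{p+1},\ j\ge0\}\cap[-\Omega,\Omega].
\]
We write $b=p+q+1$ and $Q=|\F_{p,q}|=(2^q-1)2^{p+1}-1$. Then $b\ge10$, $2^{b-1}<Q<2^b$, and $p+5\le e_{\max}$. The \emph{index} of a nonnegative $x\in\F_{p,q}$ is the number of floats in $[0,x)$. In binary, it is the exponent field of $x$ followed by its significand field.

\subsection{Floating-point operations}

Let $\F$ be either system. The operations $\oplus,\ominus,\otimes$ round the exact result to a nearest element of $\F$, with ties to even. Under $\F_{p,q}$, a result overflows if its exact magnitude is at least $\Omega+2^{e_{\max}-p-1}$. We need three facts about $u,v\in\F$.
\begin{itemize}
\item[(F1)] $u\oplus v$ has the sign of $u+v$, and is zero only if $u+v=0$.
\item[(F2)] If $|v|\le|u|$ and $u\oplus v$ is finite and nonzero, then $2^{-p-2}|u|\le|u\oplus v|\le2|u|$.
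\item[(F3)] If $|v|\le2^{-p-3}|u|$, then $u\oplus v=u$.
\end{itemize}
They follow from three observations. Rounding is monotone. Sums in $\F_{p,q}$ are multiples of $\eta$. Finally, a float $u\ne0$ has distance at least $2^{\lfloor\log|u|\rfloor-p-1}>2^{-p-2}|u|$ from every other float.

\subsection{Neural networks}

An \emph{architecture} consists of $d$ inputs, some layers of hidden neurons, and one output neuron. Each neuron reads a prescribed nonempty list $z_1,\dots,z_k$ of values. These are values of the preceding layer, in their order, possibly followed by the constant $1$. The neuron has $k$ \emph{parameters} $\theta_1,\dots,\theta_k\in\F$ and computes
\[
(\theta_1\otimes z_1)\oplus\cdots\oplus(\theta_k\otimes z_k)
\]
from left to right. A hidden neuron then applies the activation function. A \emph{network} is an architecture together with values of its parameters. Its \emph{size} is the number of parameters, including those set to zero. Connections cannot skip layers, so keeping a value for later use costs parameters.

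\subsection{Memorization}

Let $2\le n\le|\F|^d$ and $\Y\subset\F$. An architecture \emph{memorizes any $n$ pairs in $\F^d\times\Y$} if the following holds. For all distinct $\bz_1,\dots,\bz_n\in\F^d$ and all $y_1,\dots,y_n\in\Y$, some choice of parameters maps each $\bz_i$ to $y_i$ without overflow. As in \cite{park24}, the architecture is chosen before the data. We denote the least size of such a $\relu$ architecture by $W_\F(n,d,\Y)$, and put $W_\F(n,d)=W_\F(n,d,\F)$.

\subsection{Universal approximation}

For a continuous $f^*:[0,1]^d\to[-\Omega,\Omega]$, let $\omega_{f^*}$ be its modulus of continuity in the $\ell_\infty$ norm. A network $f$ under $\F=\F_{p,q}$ \emph{$\varepsilon$-approximates} $f^*$ if
\[
|f(\bx)-f^*(\bx)|\le\dist(f^*(\bx),\F)+\varepsilon\qquad\text{for all }\bx\in[0,1]^d\cap\F^d.
\]
This is the criterion of \cite{park24}.

\section{Size of neural networks under $\F_p$}\label{sec:fp}

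The results of this section also hold under $\F_{p,q}$, so we state them for both systems. Their proofs are in Section~\ref{sec:pffp}.

\subsection{Step network results}

The $\step$ networks of \cite{park24} memorize $n$ pairs with $6dn+2n$ parameters. Additional layers cannot improve this order.

\begin{proposition}\label{prop:step}
Let $\F\in\{\F_p,\F_{p,q}\}$ and $2\le n\le|\F|$. A $\step$ architecture that memorizes any $n$ pairs in $\F^d\times\F$ has at least $d(n-1)$ parameters.
\end{proposition}

\subsection{ReLU network results}

A $\relu$ neuron can pass on a nonnegative float unchanged. A network can therefore keep a common pool of comparisons and route each coordinate to as many of them as the data require.

\begin{theorem}\label{thm:uniform}
Let $\F\in\{\F_p,\F_{p,q}\}$, $d\ge1$, and $2\le n\le|\F|^d$. Then
\[
\max\{n,d\}\le W_\F(n,d)\le O(n+d\beta(d)),
\]
where $\beta$ is the inverse-Ackermann function of Lemma~\ref{lem:gen}.
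\end{theorem}

In particular, the optimum is $\Theta(n)$ whenever $d\beta(d)\le n$.

\section{Size of neural networks under $\F_{p,q}$}\label{sec:fpq}

In this section $\F=\F_{p,q}$. The proofs are in Section~\ref{sec:pffpq}.

\subsection{Memorization results}

An architecture of size $W$ computes at most $Q^W$ functions, so $W_\F(n,d)\ge n$. Our main theorem says that this counting bound is asymptotically attained.

\begin{theorem}\label{thm:main}
Let $d\ge1$, $2\le n\le Q^d$, and $d_0=\lceil\log n/\log Q\rceil$. Then
\[
n+d-d_0\le W_\F(n,d)\le n+O\Big(\frac n{\log n}+bd\Big)+\poly(b).
\]
Moreover, if $\Y\subset\F$, $|\Y|\ge2$, and $H=n\log|\Y|/\log Q$, then
\[
H+d-d_0\le W_\F(n,d,\Y)\le H+O\Big(\frac H{\log n}+bd+|\Y|\Big)+\poly(b).
\]
\end{theorem}

For a fixed format, this gives $W_\F(n,d)=\Theta(n+d)$ with constants depending on the format. It also gives $W_\F(n,d)/n\to1$ when $d=o(n)$. In the same regime, an optimal single-precision architecture stores $\log Q\approx31.99$ binary labels per parameter.

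Taking all points of a domain as inputs settles the cost of exact representation.

\begin{corollary}\label{cor:all}
Let $\mathcal X=\F^d$ or $\mathcal X=[0,1]^d\cap\F^d$. The least size of a $\relu$ architecture that represents every function $\mathcal X\to\F$ lies between $|\mathcal X|$ and $(1+O(1/(bd)))|\mathcal X|$.
\end{corollary}

The error term in Theorem~\ref{thm:main} reflects an actual loss. If the exponent range is very large compared with $n$, a typical negative term is either rounded away or switches its neuron off. Most negative weights are then indistinguishable on the data.

\begin{theorem}\label{thm:second}
There is an absolute constant $c_0$ such that, if $n\ge3$ and $2^q\ge c_0pn^3$, then
\[
W_\F(n,1)\ge n+\frac{n-1}{4b}.
\]
\end{theorem}

For $p=4$ and the least $q$ satisfying this condition, we have $b=\Theta(\log n)$. Theorems~\ref{thm:main} and~\ref{thm:second} then give $W_\F(n,1)=n+\Theta(n/\log n)$.

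\subsection{Universal approximation results}

The construction of \cite{park24} spends $20d+2$ parameters on each of $K^d$ cells. It is enough to spend a constant number of bits on each.

\begin{theorem}\label{thm:approx}
For all integers $d,K\ge1$, there is a $\relu$ architecture of size $O(K^d/b)+\poly(b)$ with the following property. If $\varepsilon>0$ and $f^*:[0,1]^d\to[-\Omega,\Omega]$ is continuous with $\omega_{f^*}(1/K)\le\varepsilon$, then some choice of parameters $\varepsilon$-approximates $f^*$.
\end{theorem}

The corresponding lower bound allows the architecture to depend on the target.

\begin{theorem}\label{thm:approxlower}
Fix any activation function. Let $d\ge1$, $1\le K\le2^{p+2}$, and $\eta\le\varepsilon\le\Omega/4$. There is a continuous $f^*:[0,1]^d\to[0,\Omega]$ with $\omega_{f^*}(1/K)\le\varepsilon$ such that every network that $\varepsilon$-approximates $f^*$ has size at least $(K/8)^d/(2bd)$.
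\end{theorem}

For fixed $d$ and $K\le2^{p+2}$, the optimal size is therefore $\Theta(K^d/b)$ once $K^d$ exceeds a fixed polynomial in $b$.

\section{Proofs of results under $\F_p$}\label{sec:pffp}

\subsection{Technical lemmas}

The lemmas of this section hold in both systems. A \emph{module} is a $\relu$ architecture that may have several outputs and applies $\relu$ in its last layer too. Since $\relu(1\otimes x)=x$ for $x\ge0$, a nonnegative value can be \emph{forwarded} at the cost of one parameter per layer. In all our constructions, each neuron has at most two nonzero terms. The order of summation therefore plays no role, and a sum with one nonzero term is exact.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] Suppose that an algorithm computes a bit string in time $\poly(S)$ from at most $\poly(S)$ input bits and advice bits. Then a module of size $\poly(S)$ computes this string from the input bits. Only its parameters depend on the advice.
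\item[(b)] A module of size $O(2^a)$ and depth $O(a)$ maps each $a$-bit string to the corresponding unit vector in $\{0,1\}^{2^a}$.
\item[(c)] There is a module of size $O(1)$ such that, for each float $t\ge0$ and each finite set $X$ of nonnegative floats, some choice of parameters computes $\ind{x\le t}$ on $X$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For bits $u,v$ we have $\neg v=\relu(1\ominus v)$ and $u\wedge\neg v=\relu(u\ominus v)$. An advice bit is a neuron that reads only the constant $1$. The algorithm has a Boolean circuit of size $\poly(S)$ over these gates. Forwarding every value to the last layer at most squares the size, up to a constant factor.

(b) After step $i$, keep the $2^i$ indicators of the possible prefixes of length $i$, together with the unread bits. This step has constant depth and size $O(2^i+a)$.

(c) Let $u=\relu(x\ominus t)$. By (F1), $u=0$ exactly when $x\le t$. Let $\delta\in\F$ be a power of two that is at most every positive value of $u$ on $X$. Then $\relu(\delta\ominus u)=\delta\,\ind{x\le t}$. Under $\F_p$, multiply by $1/\delta$. Under $\F_{p,q}$, take $\delta=\eta$ and multiply by the floats $2^p$ and $2^{-e_{\min}}$ in two layers.
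\end{proof}

A uniformly random polynomial of degree less than $k$ over the field with $2^\ell$ elements takes independent uniform values at any $k$ distinct points. By padding the input or truncating the output, we obtain a \emph{$k$-wise independent hash} $\{0,1\}^\ell\to\{0,1\}^{\ell'}$. It has a module of size $\poly(k,\ell,\ell')$ by Lemma~\ref{lem:basic}(a), with the field and the coefficients as advice.

We quote two results.

\begin{lemma}[Bellare and Rompel \cite{bellare}]\label{lem:tail}
Let $k\ge4$ be even. Let $X$ be a sum of $k$-wise independent random variables in $[0,1]$, with mean $\mu$. For $D>0$,
\[
\Pr[|X-\mu|\ge D]\le8\big((k\mu+k^2)/D^2\big)^{k/2}.
\]
\end{lemma}

An \emph{$m$-generalizer} is a directed acyclic graph with $m$ inputs and $m$ outputs that has the following property. For all nonnegative integers $r_1,\dots,r_m$ with sum $m$, there are vertex-disjoint directed trees rooted at the inputs such that the $j$-th tree contains $r_j$ outputs.

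\begin{lemma}[Dolev, Dwork, Pippenger and Wigderson \cite{ddpw}]\label{lem:gen}
There are $m$-generalizers with $O(m)$ edges and depth $O(\beta(m))$, where $\beta\ge1$ is an inverse-Ackermann function.
\end{lemma}

Lemma~\ref{lem:gen} is used only for Theorem~\ref{thm:uniform}. The next lemma compresses bit strings at linear cost, including the cost of forwarding.

\begin{lemma}\label{lem:hash}
For $n\ge2$ and $N\ge1$, there is a module of size $O(N)+\poly(\log n)$ and depth $\poly(\log(nN))$ with the following property. For each set of at most $n$ strings in $\{0,1\}^N$, some choice of parameters maps the set injectively into $\{0,1\}^{2\lceil\log n\rceil}$.
\end{lemma}

\begin{proof}
Linear algebra in this proof is modulo two. We first find, for each $m$, an $m\times2m$ matrix $T_m$ with at most $12$ ones per row such that $T_mv\ne0$ whenever $v$ has between $1$ and $m/100$ ones.

Choose six independent uniformly random two-to-one maps $\pi_1,\dots,\pi_6:[2m]\to[m]$. Let column $j$ be the sum of the unit vectors at $\pi_1(j),\dots,\pi_6(j)$. If $v$ has $s$ ones and $T_mv=0$, then every row hit by the support of $v$ is hit at least twice. Hence all $6s$ images lie in a set of $3s$ rows. The probability that this happens for some $v$ with $1\le s\le m/100$ is at most
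\[
\sum_{1\le s\le m/100}\binom{2m}s\binom m{3s}\Big(\frac{3s}m\Big)^{6s}
\le\sum_{1\le s\le m/100}\Big(\frac{54e^4s^2}{m^2}\Big)^s\le\sum_{s\ge1}0.3^s<1.
\]
Fix such matrices, independently of the data.

Let $k$ be the least power of two with $k\ge400\ln n$. Pad the input with zeros to the least power-of-two length that is at least $\max\{N,k\}$, and call it $v_0$. Obtain $v_{i+1}$ from $v_i$ by applying the matrix of the appropriate size, and stop at length $k$. Cut each $v_i$ into $k$ equal blocks, and record one independently and uniformly chosen position from each block. The record is linear in $v_0$.

Suppose $v_0\ne0$. If the last vector is nonzero, then so is the record, which contains it. Otherwise $v_i\ne0$ and $v_{i+1}=0$ for some $i$, so more than a $1/200$ fraction of the entries of $v_i$ are ones. If $\rho_j$ is the fraction of ones in its $j$-th block, then the record vanishes with probability at most
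\[
\prod_{j=1}^k(1-\rho_j)\le e^{-k/200}\le n^{-2}.
\]
A union bound over the at most $\binom n2$ differences gives positions for which the record is injective on the given set. By another union bound, some pairwise independent hash maps the records injectively to $2\lceil\log n\rceil$ bits.

Each $T_m$ has a module of size $O(m)$ and constant depth. A position is selected by a neuron that reads its whole block, with one weight equal to $1$ and the others equal to $0$. The lengths halve, so these parts cost $O(N+k)$. Forwarding and hashing the record costs $\poly(\log(nN))\le O(N)+\poly(\log n)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:step}}

Take $n$ points on the $j$-th coordinate axis with distinct labels. The first layer must be injective on them. A first-layer neuron that does not read $x_j$ is constant on these points. One that reads $x_j$ is monotone in $x_j$ and takes values in $\{0,1\}$, so it separates at most one pair of consecutive points. Hence at least $n-1$ neurons read $x_j$, for every $j\in[d]$.

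If there is no hidden layer, the output is monotone along each axis. This forces $n=2$, and each coordinate must still be read once. \qed

\subsection{Proof of Theorem~\ref{thm:uniform}}

\textbf{Separating the inputs.}
The first layer maps $\bx$ injectively to the vector $\xi$ of the $2d$ numbers $(x_j)_+,(x_j)_-$. Some set of at most $n-1$ tests $\ind{\xi_j\le t}$, with floats $t\ge0$, distinguishes all data points. Indeed, while two points are not distinguished, one more test increases the number of classes.

Let $n_j$ of these tests involve $\xi_j$, and put $g=\lceil n/d\rceil$. Then $\sum_j\lceil n_j/g\rceil\le3d$. Take a $3d$-generalizer from Lemma~\ref{lem:gen} and subdivide its edges to make it layered. It now has $O(d\beta(d))$ edges. Regard its vertices as neurons, and feed it $\xi$ padded with zeros. Give weight $1$ to the edges of suitable trees and weight $0$ to the other edges. Then at least $\lceil n_j/g\rceil$ outputs equal $\xi_j$.

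Attach $g$ copies of Lemma~\ref{lem:basic}(c) to each output. These can perform all the tests, so they produce distinct strings of $3dg\le3(n+d)$ bits. Lemma~\ref{lem:hash} turns the strings into distinct \emph{keys} of $2\lceil\log n\rceil$ bits. The size so far is $O(n+d\beta(d))$.

\textbf{Storing the labels.}
We proceed in stages $i=\lceil\log n\rceil,\dots,0$. Initially all keys are \emph{unsettled}, and before stage $i$ at most $2^i$ of them are. Under a pairwise independent hash to $i+1$ bits, an unsettled key collides with another unsettled key with probability less than $1/2$. Choose a hash $h_i$ for which fewer than $2^{i-1}$ unsettled keys collide, and declare the others \emph{settled at stage $i$}. No key remains after stage $0$.

For all $i$ in parallel, the network computes the unit vector of $h_i(\text{key})$ by Lemma~\ref{lem:basic}(b). Three neurons $u_i,r_i,s_i$ read this vector. At the position of a key settled at stage $i$ with label $y$, their weights are $1,y_+,y_-$, respectively. All their other weights are zero. For a data point, the stage at which it is settled is the largest $i$ with $u_i=1$. For that $i$ we have $(r_i,s_i)=(y_+,y_-)$.

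A Boolean circuit computes bits $v_i$ that equal $0$ for this stage and $1$ for all others. Let $M$ be the largest magnitude of a label. The output neuron adds the values $\relu(r_i\ominus(M\otimes v_i))$ and subtracts the values $\relu(s_i\ominus(M\otimes v_i))$. At most one of its terms is nonzero, and the result is $y$. This part has size $\sum_iO(2^i)+\poly(\log n)=O(n)$. No step overflows.

\textbf{Lower bound.}
Two inputs that differ in only one coordinate may have different labels. So every coordinate is read, and the size $W$ is at least $d$. Under $\F_{p,q}$, counting gives $Q^W\ge Q^n$.

Under $\F_p$, fix $n$ inputs. Let $\phi\in\R^W$ list the numbers $\log|\theta_j|$, with entry $0$ when $\theta_j=0$. A nonzero product $u\otimes v$ has magnitude within a factor of two of $|uv|$. Together with (F2), induction over the operations shows that every nonzero value $v$ computed on these inputs satisfies
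\[
\big|\log|v|-\langle c,\phi\rangle\big|\le R\quad\text{for some }c\in\{0,1\}^W,
\]
where $R$ does not depend on the parameters. Now use the labels $2^{k_1},\dots,2^{k_n}$. It follows that every $(k_1,\dots,k_n)\in\Z^n$ is within bounded distance of a fixed finite union of subspaces of dimension at most $W$. This is impossible if $W<n$. \qed

\section{Proofs of results under $\F_{p,q}$}\label{sec:pffpq}

Throughout this section $\F=\F_{p,q}$.

\subsection{Technical lemmas}

We first convert between floats and bits, on the entire range of the format.

\begin{lemma}\label{lem:bits}
There are $b+1$ modules of size $O(1)$, each mapping a nonnegative float to a nonnegative float and a bit, with the following property. If they are applied in succession to a float $x\ge0$, the emitted bits determine $x$. Moreover, modules of size $\poly(b)$ map $x$ to its index in binary, and the index to $x$. None of these computations overflows.
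\end{lemma}

\begin{proof}
We use the following steps.
\begin{enumerate}
\item For $j=q,\dots,0$, emit $u=\ind{x<2^{e_{\max}+1-2^j}}$. If $u=1$, multiply $x$ by $2^{2^j}$.
\item For $j=0,\dots,p$, emit $u=\ind{x\ge2^{e_{\max}-j}}$. Replace $x$ by $x-2^{e_{\max}-j}u$.
\end{enumerate}
For $x>0$, the quantity $e_{\max}-\lfloor\log x\rfloor$ is initially less than $2^{q+1}$. The first loop emits its binary digits and reduces it to zero, leaving the significant digits of $x$ unchanged. The second loop emits and removes those digits. All these updates are exact, and the final value is $0$, also when $x=0$. Each step can be undone given its bit, so the bits determine $x$.

The comparisons have size $O(1)$ by Lemma~\ref{lem:basic}(c), because $x<\tau$ means that $x$ is at most the largest float below $\tau$. For the conditional multiplication, compute
\[
(1-u)x=\relu(x\ominus(\Omega\otimes u)),\qquad ux=\relu(x\ominus(\Omega\otimes\neg u)).
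\]
Multiply the second number by $2^{2^j}$ and add the first. The factor $2^{2^j}$ is a product of at most four powers of two in $[1,2^{2^{q-2}}]$, which we apply in separate layers. These powers and their reciprocals are floats. Hence each step and its inverse have modules of size $O(1)$.

Finally, the emitted bits and the index of $x$ can be computed from each other in time $\poly(b)$. Apply Lemma~\ref{lem:basic}(a).
\end{proof}

\begin{lemma}\label{lem:keys}
There is a module of size $O(bd)+\poly(b,\log n)$ such that, for any $n$ distinct points of $\F^d$, some choice of parameters maps them to distinct strings of $2(b+1)\lceil\log n\rceil$ bits.
\end{lemma}

\begin{proof}
Run the steps of Lemma~\ref{lem:bits} in parallel on the $2d$ numbers $(x_j)_+,(x_j)_-$. Each step emits $2d$ bits. Pass them at once to a separate copy of Lemma~\ref{lem:hash}, chosen to be injective on the strings that the data produce at that step. Concatenate the $b+1$ results. Distinct points emit different strings at some step, so their results differ.

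The steps cost $O(bd)$, and the hashes cost $(b+1)(O(d)+\poly(\log n))$. Forwarding the results costs $\poly(b,\log(nd))\le O(d)+\poly(b,\log n)$.
\end{proof}

A hidden neuron cannot output a negative weight, but it can reveal whether the weight exceeds a given threshold. The next lemma encodes words in a row of weights so that each word can be recovered from comparisons with a single threshold. Almost no capacity is lost. Let $\tau_0<\dots<\tau_{Q-1}$ be the elements of $\F$.

\begin{lemma}\label{lem:code}
Let $w\ge1$ and $m=(Qw)^3$. There are integers $g_1,\dots,g_{Q-1}\ge0$ and maps $h_t:\{0,1\}^m\to\{0,1\}^{g_tw}$ with the following properties.
\begin{itemize}
\item[(a)] For all strings $y_t\in\{0,1\}^{g_tw}$, $t\in[Q-1]$, some $\theta\in\F^m$ satisfies
\[
h_t\big(\ind{\theta_1>\tau_{t-1}},\dots,\ind{\theta_m>\tau_{t-1}}\big)=y_t\quad\text{for all }t.
\]
\item[(b)] The sum $g=\sum_tg_t$ satisfies $m/g\le w/\log Q+1$.
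\item[(c)] Each $h_t$ is computable in time $\poly(m)$ from $\poly(m)$ advice bits.
\end{itemize}
\end{lemma}

\begin{proof}
Put $r=m/Q$, $k=2m+4$, and
\[
B_t=\binom{(Q-t+1)r}r,\qquad g_t=\max\Big\{0,\Big\lfloor\frac1w\log\frac{B_t}{8k}\Big\rfloor\Big\}.
\]
Identify subsets of $[m]$ with bit strings. We claim that $h_t$ can be chosen so that, for each $S\subset[m]$ of size $(Q-t+1)r$ and each $y\in\{0,1\}^{g_tw}$, some $S'\subset S$ of size $(Q-t)r$ has $h_t(S')=y$.

This is trivial if $g_t=0$. Otherwise let $h_t$ be a $k$-wise independent hash. For fixed $S$ and $y$, the number of suitable $S'$ has mean $\mu=B_t2^{-g_tw}\ge8k$. By Lemma~\ref{lem:tail} with $D=\mu$, this number is zero with probability at most
\[
8(9/64)^{k/2}\le8\cdot2^{-k}=2^{-2m-1}.
\]
Since $2^{g_tw}\le B_t\le2^m$, there are at most $2^{2m}$ pairs $(S,y)$. This proves the claim and (c).

For (a), use the claim to choose successively $[m]=S_0\supset S_1\supset\dots\supset S_{Q-1}$ with $|S_t|=(Q-t)r$ and $h_t(S_t)=y_t$. Set $\theta_j=\tau_{\max\{t:j\in S_t\}}$. Then $\{j:\theta_j>\tau_{t-1}\}=S_t$.

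For (b), note that $\prod_tB_t=m!/(r!)^Q$. This is the largest of at most $(m+1)^Q$ multinomial coefficients with sum $Q^m$. Therefore
\[
gw\ge m\log Q-Q\big(\log(m+1)+\log(8k)+w\big).
\]
Since $Q>512$, the expression in parentheses is at most $6\log(Qw)+6+w\le Qw$. Thus
\[
gw\ge m\log Q-Q^2w\ge\Big(1-\frac1{2w}\Big)m\log Q,
\]
and $m/g\le(1+1/w)\,w/\log Q\le w/\log Q+1$.
\end{proof}

For $A=2^a\ge2$, an \emph{$(A,w)$-table} is a module that computes every map $\{0,1\}^a\to\{0,1\}^w$, without overflow, under a suitable choice of parameters. We call its inputs \emph{addresses} and its outputs \emph{words}.

\begin{lemma}\label{lem:table}
There are $(A,w)$-tables whose sizes are at most
\[
\text{(i)}\ \ \frac{Aw}{b-2}+O(A)+\poly(b,w,a),\qquad\quad
\text{(ii)}\ \ \frac{Aw}{\log Q}+O(A)+\poly(Q,w,a).
\]
In each case, the depth is bounded by the last term.
\end{lemma}

\begin{proof}
(i) There are more than $2^{b-2}$ nonnegative floats. Cut each word into $\lceil w/(b-2)\rceil$ pieces of at most $b-2$ bits, and regard each piece as the index of a float. Compute the unit vector of the address. For each position of a piece, one neuron reads this vector, with the corresponding floats as its weights. It outputs the selected float exactly, and Lemma~\ref{lem:bits} recovers the piece. These neurons have at most $Aw/(b-2)+A$ parameters in total.

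(ii) Take $m$ and $g$ from Lemma~\ref{lem:code}. Divide the words into $R=\lceil A/g\rceil$ groups of $g$, padding the last group. Encode group $i$ by a row $(\theta_{i1},\dots,\theta_{im})\in\F^m$.

From the address, a circuit computes the row $i$, the number $t$ such that the required word is part of $y_t$, and the place of the word in $y_t$. Put $\tau=\tau_{t-1}$, $u=\ind{|\tau|\ge1}$, and $s=1-u/2$. The scale $s$ serves to prevent overflow. The number $s\tau$ is a float, and Lemmas~\ref{lem:basic}(a) and~\ref{lem:bits} produce $(s\tau)_+$ and $(s\tau)_-$. Compute the unit vector $(e_1,\dots,e_R)$ of $i$, and then the values $se_l=\relu(e_l\ominus(\frac12\otimes u))$.

For $j\in[m]$, one neuron reads $se_1,\dots,se_R,(s\tau)_+,(s\tau)_-$ with weights $\theta_{1j},\dots,\theta_{Rj},-1,1$. Its value is
\begin{equation}\label{eq:probe}
\relu\big((\theta_{ij}\otimes s)\ominus s\tau\big).
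\end{equation}
We check that no overflow occurs and that \eqref{eq:probe} is positive exactly when $\theta_{ij}>\tau$.
\begin{itemize}
\item If $|\tau|<1$, then $s=1$ and $|\theta_{ij}-\tau|<\Omega+1<\Omega+2^{e_{\max}-p-1}$. Apply (F1).
\item If $|\tau|\ge1$, then both terms have magnitude at most $\Omega/2$. The product $\theta_{ij}\otimes\frac12$ is exact unless $|\theta_{ij}|<2^{e_{\min}+1}$. In that case, both $\theta_{ij}/2$ and its rounding have magnitude less than $1/2$, so they lie on the same side of $\tau/2$. Again apply (F1).
\end{itemize}
Lemma~\ref{lem:basic}(c) now yields the bits $\ind{\theta_{ij}>\tau_{t-1}}$. A circuit applies $h_t$ to them and selects the word.

The rows use $Rm\le Am/g+m\le Aw/\log Q+A+m$ parameters. The unit vector and its scaling cost $O(A)$. Everything else, including forwarding, costs $\poly(m,a)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

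Let $C=|\Y|$, where $\Y=\F$ in the first statement. Then $n/b\le H\le n$.

\textbf{Lower bound.}
Take $n$ points that vanish outside the first $d_0$ coordinates. Each of the other $d-d_0$ coordinates is read by some neuron, as in the proof of Theorem~\ref{thm:uniform}. The corresponding parameters have no effect on these points. An architecture of size $W$ therefore realizes at most $Q^{W-d+d_0}$ label vectors on them, and it must realize $C^n=Q^H$.

\textbf{Dividing the data into buckets.}
For the upper bound, first apply Lemma~\ref{lem:keys} to obtain distinct keys. Put $\lambda=\lceil\log n\rceil$ and $D=b^2\lambda^3$. Let $A=2^a$ be the least power of two with $A\ge2$ and $n/A\le\lambda D$. Then
\begin{equation}\label{eq:A}
A\le n,\qquad A\le2+\frac{2n}{\lambda D}.
\end{equation}
Hash the keys to $A$ buckets by a $k$-wise independent hash, where $k=2\lambda+4\le6\lambda$. A bucket has mean load $\mu=n/A$, and
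\[
\frac{k\mu+k^2}{D^2}\le\frac6{b^2}+\frac{36}{b^4}<\frac14.
\]
By Lemma~\ref{lem:tail}, its load exceeds $s=\lceil\mu\rceil+D$ with probability at most $8\cdot2^{-k}<1/A$. Fix a hash for which every load is at most $s$.

\textbf{Encoding a bucket.}
Put $s'=s+\lambda+b$. Assign a vector $v(\text{key})\in\{0,1\}^{s'}$ to each key by an $s$-wise independent hash. Within a bucket, these vectors are independent and uniform.

Over any field, a subspace of dimension $j$ contains at most $2^j$ vectors with entries in $\{0,1\}$, since some $j$ coordinates determine its elements. Hence, for a given prime, the vectors of a given bucket are linearly dependent modulo that prime with probability at most $\sum_{j<s}2^{j-s'}<2^{-\lambda-b}$. There are at most $2^\lambda$ buckets and at most $b$ primes dividing $C$. Fix a hash for which no such dependence occurs.

Identify $\Y$, in increasing order, with $\Z/C\Z$. For each bucket, the system
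\begin{equation}\label{eq:system}
\langle v(\text{key}_i),c\rangle=y_i\pmod C\qquad\text{for all $i$ in the bucket}
\end{equation}
has a solution $c\in(\Z/C\Z)^{s'}$. Indeed, modulo each prime power dividing $C$, some maximal minor of its matrix is a unit, and the Chinese remainder theorem combines the solutions. Regard $c$ as a number with $s'$ digits in base $C$, and write it as a word of $w=\lceil s'\log C\rceil$ bits.

\textbf{The network.}
The network computes the key and its bucket. It reads the word of the bucket from an $(A,w)$-table, while forwarding the key. A circuit then evaluates the left side of \eqref{eq:system}. Since $s',w\le\poly(b,\lambda)$, both hashes and this circuit have size $\poly(b,\lambda)$.

It remains to turn the residue into the label $y$. If $\Y=\F$, compute the indices of $y_+$ and $y_-$, apply Lemma~\ref{lem:bits}, and output $y_+\ominus y_-$. This costs $\poly(b)$. For general $\Y$, compute the unit vector of the residue and use the elements of $\Y$ as output weights. This costs $O(C)$. The data affect only the parameters, and no operation overflows.

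\textbf{Its size.}
We have $s'\le n/A+2D$. By \eqref{eq:A}, $As'\le n+4n/\lambda+4D$ and $A\le2+2H/\lambda$. Consequently,
\[
\frac{Aw}{\log Q}+O(A)\le H+O(H/\lambda)+\poly(b,\lambda).
\]
Choose an absolute constant $\gamma>0$ so small that the last term of Lemma~\ref{lem:table}(ii) is at most $\sqrt n\,\poly(b,\lambda)$ whenever $b\le\gamma\lambda$. This is possible because then $Q\le(2n)^\gamma$. If $b\le\gamma\lambda$, use table (ii). Otherwise use table (i), noting that
\[
\frac1{b-2}\le\frac{1+O(1/b)}{\log Q}\le\frac{1+O(1/\lambda)}{\log Q}.
\]
In both cases, the depth bound of Lemma~\ref{lem:table} shows that forwarding the key costs at most $\sqrt n\,\poly(b,\lambda)$. The total size is at most
\[
H+O(H/\lambda)+O(bd)+\sqrt n\,\poly(b,\lambda),
\]
plus $O(C)$ for general $\Y$. Now apply \eqref{eq:absorb} and $n/b\le H$. \qed

\subsection{Proof of Corollary~\ref{cor:all}}

Put $n=|\mathcal X|$. There are $Q^n$ functions $\mathcal X\to\F$, which gives the lower bound. The interval $[0,1]$ contains at least $2^{b-3}$ floats, so $\log n\ge(b-3)d$. Hence $bd+\poly(b)\le\poly(\log n)=O(n/\log n)$, and Theorem~\ref{thm:main} gives the upper bound. \qed

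\subsection{Proof of Theorem~\ref{thm:second}}

Consider a memorizing architecture of size $W$. We may assume $n\le W\le2n$. Since $d=1$ and $W\ge3$, there is a hidden layer. Fix $n$ distinct nonnegative inputs, so that every neuron reads only nonnegative values. We prove the following claim.

\medskip\noindent
\emph{Given the values of the preceding layer at the $n$ inputs, a hidden neuron with $k$ parameters can produce at most $(2Q/3)^k$ vectors of $n$ values without overflow.}
\medskip

Fix the set $J\subset[k]$ of positions with negative weights, and fix the weights outside $J$. At a given input, the positive terms of the sum are then fixed. Let $P$ be the set of their logarithms, and put $\kappa=p+4$. Write $u\sim_Dv$ if $u=v$, or if both are negative and the closed interval between $\log|u|$ and $\log|v|$ has distance greater than $D$ from $P$. This is an equivalence relation whose classes are intervals of floats.

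\textbf{Equivalent terms give equal outputs.}
Consider two choices of the negative weights, with terms $t_j,t'_j$ and partial sums $s_j,s'_j$. Suppose $t_j\sim_{2k\kappa}t'_j$ for all $j$. We show by induction that
\begin{equation}\label{eq:sim}
s_j\sim_{(2k-j)\kappa}s'_j.
\end{equation}
For $j=k$, this implies $\relu(s_k)=\relu(s'_k)$.

If a sum of two floats is positive, then its operand of larger magnitude is positive. By (F2), the logarithm of a positive $s_j$ is therefore within $j\kappa$ of $P$.

The case $j=1$ of \eqref{eq:sim} is immediate. Let $j<k$ and $D=(2k-j)\kappa$. Both pairs $(s_j,s'_j)$ and $(t_{j+1},t'_{j+1})$ are related by $\sim_D$. If both consist of equal numbers, there is nothing to prove. Otherwise, name the pairs $(u,u')$ and $(v,v')$ so that $v\ne v'$. If also $u\ne u'$, let $(v,v')$ contain the largest of the four magnitudes. By symmetry, assume $|v|<|v'|$. There are three cases.
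\begin{itemize}
\item Suppose $u=u'$ and $|u|\ge2^{p+3}|v'|$. By (F3), both new sums equal $u$.
\item Suppose $u=u'$ and $0<u<2^{p+3}|v'|$. Since $\log u$ is within $j\kappa$ of $P$, its distance from $[\log|v|,\log|v'|]$ exceeds $D-j\kappa\ge2\kappa$. Hence $u<2^{-2\kappa}|v|$. By (F3), the new sums are $v$ and $v'$.
\item In the remaining case, $u,u'\le0$ and $|u|,|u'|\le2^{p+3}|v'|$. Both new sums are negative, with magnitudes in $[|v|,2^\kappa|v'|]$.
\end{itemize}
In each case the new sums are related by $\sim_{D-\kappa}$, which proves \eqref{eq:sim}.

\textbf{Counting.}
At most $k(4k\kappa+1)2^p$ negative floats have the logarithm of their magnitude within $2k\kappa$ of $P$. The other negative floats form at most $k+1$ classes. Thus $\sim_{2k\kappa}$ has $O(k^2p2^p)$ classes of nonpositive floats at each input.

A term is monotone in its weight. As one negative weight varies, the list of the classes of its terms at the $n$ inputs therefore takes $O(nk^2p2^p)$ values. Since $k\le2n$ and $Q>2^{p+q}$, this number is at most $Q/8$ if $c_0$ is large enough. By \eqref{eq:sim}, these lists and the nonnegative weights determine the outputs of the neuron. The number of output vectors is at most
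\[
\sum_{J\subset[k]}\Big(\frac{Q+1}2\Big)^{k-|J|}\Big(\frac Q8\Big)^{|J|}\le\Big(\frac{2Q}3\Big)^k,
\]
as claimed.

Let $W'$ be the number of parameters of hidden neurons. The output neuron has at most $W'+1$ parameters, so $W'\ge(n-1)/2$. Applying the claim layer by layer gives $Q^n\le Q^W(2/3)^{W'}$. Hence
\[
W\ge n+\frac{(n-1)\log(3/2)}{2\log Q}\ge n+\frac{n-1}{4b}.
\]
\qed

\subsection{Proof of Theorem~\ref{thm:approx}}

If $\varepsilon\ge\Omega$, set all parameters to zero. Otherwise, let $\Delta=\max\{\eta,2^{\lfloor\log\varepsilon\rfloor-1}\}$, so that $\varepsilon<4\Delta$, and put
\[
G=\F\cap\Delta\Z=\big((\Delta/\eta)\F\big)\cap[-\Omega,\Omega].
\]
For $|c|\le\Omega$, we claim that
\begin{equation}\label{eq:G}
\dist(c,G)\le\max\{\dist(c,\F),\varepsilon/2\}.
\end{equation}
If $\Delta=\eta$, then $G=\F$. Otherwise $\Delta\le\varepsilon/2$. If $|c|\le2^p\Delta$, truncating $c$ toward zero to a multiple of $\Delta$ gives a point of $G$ within $\Delta$. If $|c|>2^p\Delta$, a float nearest to $c$ has magnitude at least $2^p\Delta$, and so belongs to $G$. This proves \eqref{eq:G}.

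\textbf{Values on the cells.}
Divide $[0,1]^d$ into $N=K^d$ closed cubes of side $1/K$. For a cube, let $c$ be the midpoint of the range of $f^*$ on it, and let $y$ be a point of $G$ nearest to $c$. For $\bx$ in the cube, $|f^*(\bx)-c|\le\varepsilon/2$. By \eqref{eq:G},
\[
|y-f^*(\bx)|\le\max\{\dist(c,\F),\varepsilon/2\}+\varepsilon/2\le\dist(f^*(\bx),\F)+\varepsilon.
\]
It suffices to output the value $y$ of some cube containing $\bx$. For $K=1$ this takes one parameter, so assume $K\ge2$.

List the cubes in reflected $K$-ary Gray order, in which consecutive cubes share a face. Their midpoints $c,c'$ then differ by at most $\varepsilon<4\Delta$. A point of $G$ strictly between their values $y,y'$ must lie between $c$ and $c'$, so there are at most four such points. Number the elements of $G$ consecutively by integers, giving $0$ the number $0$. The numbers of consecutive cubes differ by at most five.

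\textbf{The network.}
Cut the list into blocks of $b$ cubes. Describe a block by a word of $5b$ bits, using $b$ bits for its first number and four bits for each increment. By Lemma~\ref{lem:table}(i), a table of size $O(N/b)+\poly(b,\log N)$ stores these words.

The network converts $x_1,\dots,x_d$ to their indices. A circuit computes the integers $\min\{\lfloor Kx_j\rfloor,K-1\}$ and the position of the corresponding cube in the list. After reading the word of the block, another circuit adds the relevant increments. Given the integer $\log(\Delta/\eta)$ as advice, it computes the indices of $y_+$ and $y_-$ from the second description of $G$. Lemma~\ref{lem:bits} and one subtraction produce $y$.

Since $d\le\log N$, everything outside the table costs $\poly(b,\log N)$. By \eqref{eq:absorb}, the total size is $O(N/b)+\poly(b)$. \qed

\subsection{Proof of Theorem~\ref{thm:approxlower}}

Let $h\in[4/K,8/K)$ and $v\in(2\varepsilon,4\varepsilon]$ be powers of two. Then $v\in\F$ and $h\ge2^{-p}$. The grid $\Gamma=(h\Z\cap[0,1])^d$ is contained in $\F^d$, and its cardinality $M$ satisfies $(K/8)^d\le M\le2^{(p+1)d}$. For $S\subset\Gamma$, define
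\[
f_S(\bx)=\max\{0,\ v-K\varepsilon\,\dist_\infty(\bx,S)\},
\]
with $f_\emptyset=0$. We have $\omega_{f_S}(1/K)\le\varepsilon$. Moreover, $f_S=v$ on $S$ and $f_S=0$ on $\Gamma\setminus S$. Since $v>2\varepsilon$, no network $\varepsilon$-approximates two of these functions.

A network of size at most $W$ is described by listing three items for each parameter. These are its value, the position that it reads, and whether it ends a layer, ends only a neuron, or ends neither. So there are at most $(6Q(W+d+1))^W$ such networks. If each $f_S$ is approximated by one of them, then
\[
W\log\big(6Q(W+d+1)\big)\ge M.
\]
Either $W>M$, or the logarithm is at most $b+(p+1)d+4\le2bd$. In both cases $W\ge M/(2bd)$. \qed

\section{Discussions}\label{sec:disc}

Our bounds are asymptotic, and the hidden constants and polynomials are large. For small $n$ and $d$, the explicit networks of \cite{park24} remain smaller. Those networks also have only four layers, whereas the depth of ours grows with the problem. We do not know whether $(1+o(1))n$ parameters can be attained at constant depth.

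Three further gaps remain. When the format varies, the coefficient of $d$ is not determined: Theorem~\ref{thm:main} pays $O(b)$ per coordinate, while Theorem~\ref{thm:uniform} pays $O(\beta(d))$ but loses the leading constant of $n$. Under $\F_p$, that leading constant is open. Finally, the leading terms of our two approximation bounds differ by a factor that is exponential in $d$.

\section{Conclusion}\label{sec:conc}

In every fixed format $\F_{p,q}$, a $\relu$ architecture needs $\Theta(n+d)$ parameters to memorize arbitrary $n$ pairs, and asymptotically exactly $n$ when $d=o(n)$ (Theorem~\ref{thm:main}). The error term $n/\log n$ is optimal over formats (Theorem~\ref{thm:second}), and the order $n+d$ persists under unbounded exponents up to an inverse-Ackermann factor (Theorem~\ref{thm:uniform}). For approximation on sufficiently fine grids, a constant number of bits per cell suffices. In fixed dimension this is also necessary whenever the significand resolves the grid (Theorems~\ref{thm:approx} and~\ref{thm:approxlower}).

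\end{document}
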